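# Equilibrium HJB Equations for Forward-Backward SDEs with Controlled Diffusion: Criteria for Global Well-Posedness and a Sharp Isotropic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yong and Zhou derived an equilibrium Hamilton–Jacobi–Bellman (HJB) equation for the time-inconsistent control of a forward-backward stochastic differential equation. They solved it when the diffusion is uncontrolled. We treat controlled diffusions on an arbitrary finite horizon, assuming smooth data with suitable bounds, uniform ellipticity, and a unique, locally Lipschitz minimizer of the Hamiltonian. A Hölder gradient estimate for the associated linear equations is shown to imply unique classical solvability. Conversely, if the Lipschitz estimate fails for a compact convex set of diffusion matrices, then some smooth problem with diffusions in that set breaks down. Two concrete results follow. The equation is well-posed in every dimension when the control enters the volatility of only one state component. For isotropic diffusion matrices $cI$, $1\le c\le\Lambda$, in dimension $n\ge2$, it is solvable for all data if and only if $\Lambda<\Lambda_n$, where $\Lambda_n$ is a ratio of zeros of two confluent hypergeometric functions.

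**Keywords.** Time-inconsistency, forward-backward stochastic differential equation, equilibrium HJB equation, controlled diffusion, gradient estimate, blow-up.

**AMS subject classifications.** 93E20, 35K55, 35B65, 35B44, 60H10, 60H20.

## 1 Introduction

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $\{\mathcal F_t\}$. Controls take values in a nonempty closed set $U\subseteq\mathbb R^l$. The state $(X,Y,Z)$ has values in $\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times d}$ and solves

$$
\begin{cases}
dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,dW(s),\\
dY(s)=-g(s,X(s),u(s),Y(s),Z(s))\,ds+Z(s)\,dW(s),\\
X(t)=x,\qquad Y(T)=h(X(T)).
\end{cases}\tag{1.1}
$$

The cost is $J(t,x;u(\cdot))=Y^0(t)$, where $Y^0$ solves the backward stochastic Volterra integral equation

$$
\begin{aligned}
Y^0(r)={}&h^0(r,X(r),X(T),Y(r))-\int_r^TZ^0(r,s)\,dW(s)\\
&+\int_r^Tg^0\big(r,s,X(r),X(s),u(s),Y(s),Z(s),Y^0(s),Z^0(r,s)\big)\,ds .
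\end{aligned}\tag{1.2}
$$

**Problem (N).** Minimize $J(t,x;u(\cdot))$ subject to (1.1)–(1.2).

This problem was introduced by Wang–Yong–Zhou [16]. It includes the forward-backward problem of Peng [14], the general discounting of Yong [19], and the state-dependent and mean-variance criteria of Björk–Khapko–Murgoci [1]. Because it is time-inconsistent, one seeks an equilibrium strategy. In [16] such a strategy is obtained from a nonlocal parabolic system, the equilibrium HJB equation. That system is proved there to be well-posed when $\sigma$ does not depend on $u$.

When $\sigma$ depends on $u$, the system is fully nonlinear. Lei–Pun [9, 10] solved related equations locally in time, and globally provided that an a priori estimate is available. Lü–Ma–Wang [12] recently proved global well-posedness for a forward state equation and an additive cost whose only source of inconsistency is the initial *time*. As they point out in [12, Remark 3.1], their reduction does not carry over to costs that depend on the initial *state*. The cost (1.2) depends on both $X(r)$ and $Y(r)$.

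We study the full Problem (N) with controlled diffusion. Put $a=\frac12\sigma\sigma^\top$. Under assumptions (A1)–(A2) below (smoothness and bounds, uniform ellipticity, and a unique locally Lipschitz minimizer), we prove the following for every $T$.

(i) Suppose the linear equations with leading coefficient $a(s,x,\Psi(s,x))$ obey a $C^{1+\alpha}$ estimate that is uniform in the strategy $\Psi$. Then the equilibrium HJB equation has a unique classical solution, and it yields the only regular equilibrium strategy.

(ii) The hypothesis of (i) holds in every dimension if the control enters the volatility of a single component of $X$. No smallness is needed. Wealth driven by any number of correlated factors is a typical case.

(iii) If the linear Lipschitz estimate fails for a compact convex set of positive definite matrices, then some smooth problem with $a$ in that set has no classical solution and no regular equilibrium strategy.

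(iv) Let $n\ge2$. All problems with $a=c(s,x,u)I$ and $1\le c\le\Lambda$ are classically solvable if and only if $\Lambda<\Lambda_n$, for an explicit constant $\Lambda_n$. In particular, breakdown already occurs at $\Lambda=\Lambda_n$.

Section 2 states the results, and Section 3 compares them with earlier work. Section 4 gives an application. The verification theorem is proved in Section 5, and the remaining proofs are in Section 6.

## 2 The Main Results

### 2.1 Preliminaries: notation and classical estimates

Let $Q=[0,T]\times\mathbb R^n$. We write $D$ for differentiation in $x$, $A:P=\operatorname{tr}(AP)$, and
$$L_A=\partial_s+A:D^2 .$$
The supremum norm is $\|\cdot\|_0$. For $\beta\in(0,1)$, the parabolic Hölder spaces $C^{\beta/2,\beta}(Q)$ and $C^{1+\beta/2,2+\beta}(Q)$ are abbreviated to $C^\beta$ and $C^{2+\beta}$, with norms $\|\cdot\|_\beta$ and $\|\cdot\|_{2+\beta}$. The constant $K$ may change between occurrences.

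**(A1)** The functions $b,\sigma,h,h^0$ are of class $C_b^\infty$, and $\lambda I\le a\le\lambda^{-1}I$ on $Q\times U$ for some $\lambda>0$. The functions $g,g^0$ are smooth. They and each of their derivatives are bounded whenever $(y,z,y^0,z^0)$ stays in a bounded set. The derivatives $g_y,g_z,g^0_{y^0},g^0_{z^0}$ are globally bounded.

Here functions of $u$ are understood as restrictions from $\mathbb R^l$, and $g^0(t,s,\cdot)$ is defined for all $t,s\in[0,T]$.

We use the following standard facts, in which every leading coefficient lies between $\lambda I$ and $\lambda^{-1}I$.

**(F1)** (Schauder theory [3, 11].) If $A,f\in C^\beta$ and $\varphi\in C^{2+\beta}(\mathbb R^n)$, then $L_Aw=f$, $w(T)=\varphi$ has a unique solution in $C^{2+\beta}$, with norm bounded in terms of the data. If $f$ is only bounded, Duhamel's formula gives a solution with $w,Dw\in C^\beta$. The evolution operators satisfy $\|S_{s,r}\varphi\|_{C^1}\le K(r-s)^{-1/2}\|\varphi\|_0$. The constants are uniform over subintervals of $[0,T]$.

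**(F2)** (Krylov–Safonov [7].) There is $\bar\alpha(n,\lambda)>0$ such that $\|w\|_\alpha\le K(n,\lambda,T)\|L_Aw\|_0$ for $\alpha\le\bar\alpha$ and all $w\in C^{2+\beta}$ with $w(T)=0$.

**(F3)** (Bellman equations [7, 11, 17].) After decreasing $\bar\alpha$, the following holds for $\alpha\le\bar\alpha$. If $A^u,f^u$ are bounded in $C^\alpha$ uniformly in $u$, and $\varphi\in C_b^3$, then
$$v_s+\inf_u\,[A^u:D^2v+f^u]=0,\qquad v(T)=\varphi$$
has a unique solution in $C^{2+\alpha}$, with norm bounded in terms of the data.

**(F4)** ($L^p$ theory [8].) Let $1<p<\infty$, and let $L$ be $L_A$, with $A\in C^\beta$, plus bounded lower-order terms. For $\kappa\ge\kappa_0$ and $w\in W^{1,2}_p(Q)$ with $w(T)=0$,
$$\kappa\|w\|_{L^p}+\|w\|_{W^{1,2}_p}\le K\|(L-\kappa)w\|_{L^p},$$
where $K$ is independent of $\kappa$.

### 2.2 Equilibrium strategy and equilibrium HJB equation

**Definition 2.1.** A strategy $\Psi:Q\to U$ is *regular* if it belongs to some $C^\beta$ and is Lipschitz in $x$, uniformly in $s$. It is a *regular equilibrium strategy* if, in addition,
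$$\liminf_{\varepsilon\downarrow0}\frac{J(t,x;\Psi^\varepsilon)-J(t,x;\Psi)}{\varepsilon}\ge0\qquad\text{for all }t<T,\ x\in\mathbb R^n,\ u\in U.$$
Here $\Psi^\varepsilon=u$ on $[t,t+\varepsilon)$ and $\Psi^\varepsilon=\Psi$ afterwards.

The proof in Section 5 shows that these costs are well defined. Substituting $\mathcal F_t$-measurable random variables for $x$ and $u$ gives the equilibrium condition of [16].

Let $\pi=(t,\tilde x,y)$ range over $\Pi=[0,T]\times\mathbb R^n\times\mathbb R^m$. For a given $\Psi$, consider the following system for $\Theta(s,x)\in\mathbb R^m$ and $\Theta^0(\pi;s,x)\in\mathbb R$:

$$
\begin{cases}
L_a\Theta+D\Theta\,b+g(s,x,\Psi,\Theta,D\Theta\,\sigma)=0,\\
L_a\Theta^0+D\Theta^0b+g^0(t,s,\tilde x,x,\Psi,\Theta,D\Theta\,\sigma,V,D\Theta^0\sigma)=0,\\
\Theta(T,x)=h(x),\qquad \Theta^0(\pi;T,x)=h^0(t,\tilde x,x,y).
\end{cases}\tag{2.1}
$$

The coefficients $a,b,\sigma$ are evaluated at $(s,x,\Psi(s,x))$, and $V=\overline{\Theta^0}$. A bar over a function of $(\pi;s,x)$ means that $\pi$ is replaced, after any indicated differentiation, by the diagonal point
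$$\hat\pi(s,x)=(s,x,\Theta(s,x)).$$

For $\zeta=(\theta,p,\theta^0,p^0,q)$ and a symmetric $n\times n$ matrix $P$, set
$$
\mathcal H(s,x,u,\zeta,P)=a:P+(p^0+qp)b+g^0(s,s,x,x,u,\theta,p\sigma,\theta^0,p^0\sigma)+q\,g(s,x,u,\theta,p\sigma),
$$
with $a,b,\sigma$ evaluated at $(s,x,u)$.

**(A2)** The function $u\mapsto\mathcal H(s,x,u,\zeta,P)$ has a unique minimizer $\psi(s,x,\zeta,P)$ in $U$. For every $R$, the map $\psi$ is bounded and Lipschitz on $Q\times\{|\zeta|+|P|\le R\}$.

With a solution of (2.1) we associate
$$\zeta^\Psi=\big(\Theta,\ D\Theta,\ V,\ \overline{D\Theta^0},\ \overline{\Theta^0_y}\big),\qquad P^\Psi=\overline{D^2\Theta^0}+\overline{\Theta^0_y}\,D^2\Theta .$$
The *equilibrium HJB equation* of [16] is (2.1) together with
$$\Psi(s,x)=\psi\big(s,x,\zeta^\Psi(s,x),P^\Psi(s,x)\big).\tag{2.2}$$
A solution is called *classical* if, for some $\beta\in(0,1)$, the functions $\Theta$ and $\partial_\pi^k\Theta^0(\pi;\cdot)$, $k\le2$, are bounded in $C^{2+\beta}$ uniformly in $\pi$. In that case (2.2) gives $\Psi\in C^\beta$.

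**Theorem 2.2.** *Assume (A1)–(A2). A regular strategy is an equilibrium strategy if and only if it satisfies (2.2).*

### 2.3 Well-posedness of the equilibrium HJB equation

The next condition involves only the diffusion coefficient.

**(G)** There are $\alpha_0\in(0,1)$ and $K$ such that
$$\sup_s\|w(s,\cdot)\|_{C^{1+\alpha_0}(\mathbb R^n)}\le K\|L_Aw\|_0$$
whenever $\beta\in(0,1)$, $\Psi\in C^\beta(Q;U)$, $A=a(\cdot,\cdot,\Psi)$, $w\in C^{2+\beta}$ and $w(T)=0$.

**Theorem 2.3.** *Under (A1)–(A2), equation (2.1)–(2.2) has at most one classical solution. If (G) also holds, a classical solution exists on all of $[0,T]$. Its strategy is the unique regular equilibrium strategy of Problem (N).*

Let $a'=(a^{ij})_{i,j\ge2}$ be the matrix $a$ with its first row and column deleted.

**Theorem 2.4.** *Assume (A1). There is $\delta=\delta(n,\lambda)>0$ such that (G) holds if*
$$|a'(s,x,u_1)-a'(s,x,u_2)|\le\delta\qquad\text{for all }(s,x)\in Q,\ u_1,u_2\in U .$$
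*In particular, if (A2) holds and only the first row of $\sigma$ depends on $u$, then all conclusions of Theorem 2.3 hold, for every $n,m,d$ and $T$.*

### 2.4 Breakdown and the sharp threshold

Let $\mathbb H=[0,\infty)\times\mathbb R^n$ and $\mathbf r=(s+|x|^2)^{1/2}$. For a compact convex set $\mathcal A$ of positive definite matrices, consider the Lipschitz counterpart of (G).

**(L)** There is $K$ such that $\|Dv\|_0\le K\|L_Av\|_0$ for all smooth $A:\mathbb H\to\mathcal A$ and all $v\in C^\infty(\mathbb H)$ supported in $\{\mathbf r<1\}$.

**Theorem 2.5.** *Suppose that (L) fails for $\mathcal A$, and let $T>0$. There is a problem satisfying (A1)–(A2), with $a\in\mathcal A$, $U$ compact and convex, $m=1$, $b=0$, $h=h^0=0$ and $g^0=g^0(s,x,u,z)\in C_b^\infty$, that has the following properties.*

1. *Equation (2.1)–(2.2) has a classical solution on $[S,T]$ for every $S\in(0,T)$, and $|D\Theta(s,0)|\to\infty$ as $s\downarrow0$.*
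2. *On $[0,T]$ there is no classical solution and no regular equilibrium strategy.*

Let $\mathsf M$ and $\mathsf U$ be the Kummer and Tricomi functions [13]. For $n\ge2$, define
$$\Lambda_n=\frac{\text{the positive zero of }\mathsf M(-\tfrac12,\tfrac n2,\cdot)}{\text{the positive zero of }\mathsf U(-\tfrac12,\tfrac n2,\cdot)} .$$
Lemma 6.3 shows that this is well defined and larger than $1$. Numerically, $\Lambda_2\approx8.1$ and $\Lambda_3\approx4.5$.

**Theorem 2.6.** *Let $n\ge2$, $\Lambda\ge1$ and $T>0$. Consider all problems that satisfy (A1)–(A2) and*
$$a(s,x,u)=c(s,x,u)I,\qquad 1\le c\le\Lambda .$$

1. *If $\Lambda<\Lambda_n$, each of them has a unique classical solution of (2.1)–(2.2) and a unique regular equilibrium strategy.*
2. *If $\Lambda\ge\Lambda_n$, at least one of them has neither.*

**Corollary 2.7.** *For every $n\ge2$, the last assertion of Theorem 2.4 becomes false if two rows of $\sigma$ may depend on $u$.*

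**Remark 2.8.** Theorem 2.6 concerns a class of problems, and particular problems above the threshold can still be solvable. For a general set $\mathcal A$, we do not settle the borderline case in which the Lipschitz estimate holds but no Hölder gradient estimate does.

## 3 Comparisons with the Existing Results

### 3.1 Comparison with Wang–Yong–Zhou [16]

The well-posedness theorem of [16] requires all of $\sigma$ to be independent of $u$, which makes the system semilinear. Theorem 2.4 allows one row of $\sigma$ to be controlled, so second derivatives on the diagonal enter the leading coefficients. Corollary 2.7 shows that one row is the most that can be allowed without a further restriction.

We also allow a merely Lipschitz minimizer and generators that are unbounded in $(y,z)$. On the other hand, our bounds are imposed on the coefficients uniformly in $u$, whereas those of [16] are imposed on their compositions with $\psi$. The sufficiency half of Theorem 2.2 and its method of proof come from [16]. We include a proof to cover our hypotheses.

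### 3.2 Comparison with Lü–Ma–Wang [12] and Lei–Pun [10]

Two ideas used below appear in [12]. One is to derive a Bellman equation for the diagonal value. The other is to control its data by linear estimates that ignore the regularity of the strategy.

For the costs of [12], the Krylov–Safonov estimate is enough, so no condition such as (G) is needed. Uniqueness is also proved there in a larger class. For Problem (N), *gradients* of the unknowns enter the Bellman equation; see (6.3). Theorems 2.5 and 2.6 show that this obstruction is real. Where (G) holds, we obtain the kind of a priori estimate that is a hypothesis in the global result of [10].

### 3.3 Comparison with the linear theory

The proof of Theorem 2.4 extends Kruzhkov's one-dimensional device [6] of differentiating the equation into divergence form. Silvestre [15] showed that gradient estimates fail for general measurable coefficients when $n=2$.

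Radial self-similar solutions of two-phase heat equations were studied by Caffarelli–Stefanelli [2]. They also related them, by a transformation, to the self-similar solutions of Barenblatt's equation found by Kamin–Peletier–Vázquez [4]. Kriventsov–Soria-Carro [5] obtained non-Lipschitz examples by matching Kummer and Tricomi functions. Our radial profiles, and the function $\Phi$ of Lemma 6.4, come from this line of work.

We use $\Phi$ to prove a gradient estimate for all isotropic coefficients below the threshold. At the threshold the radial profile is Lipschitz, so the counterexample there needs a nonradial construction.

## 4 An Application: A Mean-Variance Model with Factors

Let $d=n$ and write $X=(X^1,X')$, where $X^1$ is wealth and $X'\in\mathbb R^{n-1}$ collects the factors. For $\epsilon\in(0,1)$ let
$$U=\{u=(u_1,u'):\ \epsilon+|u'|^2\le u_1\le\epsilon^{-1}\},$$
and consider
$$
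\begin{aligned}
dX^1&=[b^1(s,X)+\vartheta(s,X)\cdot u]\,ds+\sqrt{u_1-|u'|^2}\,dW^1+u'\cdot dW',\\
dX'&=b'(s,X)\,ds+dW'.
\end{aligned}
$$
The agent chooses the variance rate of wealth and its covariance with each factor. The cost is
$$J=\mathbb E_t\Big[\frac12\int_t^T|u(s)|^2ds-h(X(T))\Big]+\frac{\gamma(t,X(t))}2\operatorname{Var}_t\big[h(X(T))\big],$$
with $b^1,b',\vartheta,h,\gamma\in C_b^\infty$.

This is Problem (N) with $g=0$, $g^0=\frac12|u|^2$ and $h^0=-h(x)+\frac12\gamma(t,\tilde x)(h(x)^2-y^2)$. We may truncate $y^2$ smoothly outside $|y|\le\|h\|_0$ without changing the cost. Since $a$ and $b$ are affine in $u$, the minimizer $\psi$ is a projection onto the compact convex set $U$. Thus (A1)–(A2) hold. By Theorems 2.3 and 2.4, there is exactly one regular equilibrium strategy, for every horizon and any number of factors.

## 5 Verification Theorem

We first solve (2.1) for a fixed strategy.

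**Lemma 5.1.** *Assume (A1) and let $\Psi\in C^\beta(Q;U)$. Then (2.1) has a unique classical solution. For every $k$,*
$$\|\Theta\|_{2+\beta}+\sup_\pi\|\partial_\pi^k\Theta^0(\pi;\cdot)\|_{2+\beta}\le K(k,\beta,\|\Psi\|_\beta).\tag{5.1}$$

*Proof.* Write both equations in Duhamel form. The nonlinearity of the first is globally Lipschitz in $(\Theta,D\Theta)$, and the kernel $(r-s)^{-1/2}$ in (F1) is integrable. Picard iteration therefore gives a unique solution with $\Theta$ and $D\Theta$ bounded and continuous. With $\Theta$ known, the same argument on $\Pi\times Q$ solves the second equation, because $\Theta^0\mapsto V$ is linear and does not increase the supremum norm at any time.

Now regard $V$ as a given function. The second equation is then a scalar equation depending smoothly on the parameter $\pi$. The same integral inequality, applied to difference quotients, shows that each component $w$ of $\partial_\pi^k\Theta^0$, $k\ge1$, exists and solves
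$$L_aw+Dw\,b+g^0_{z^0}\cdot(Dw\,\sigma)+R_k=0.\tag{5.2}$$
Its terminal value is the corresponding derivative of $h^0$. The term $R_k$ is a polynomial in $(D\partial_\pi^j\Theta^0)\sigma$, $1\le j<k$, whose coefficients are derivatives of $g^0$.

All sources are bounded. By (F1), the functions $\Theta$, $\partial_\pi^k\Theta^0$ and their gradients lie in $C^\beta$, uniformly in $\pi$. Hence $V$ and all the sources lie in $C^\beta$, and Schauder's estimate gives (5.1). ∎

*Proof of Theorem 2.2.* Fix $t,x,u$. On $[t,t+\varepsilon]$, solve (2.1) with the constant strategy $u$ and with terminal data $(\Theta,\Theta^0)|_{s=t+\varepsilon}$. Call the solution $(\Theta^\varepsilon,\Theta^{0,\varepsilon})$, and continue it by $(\Theta,\Theta^0)$ for $s\ge t+\varepsilon$. The proof of Lemma 5.1 gives (5.1) on $[t,t+\varepsilon]$, uniformly in $\varepsilon$.

The forward equation under $\Psi^\varepsilon$ has Lipschitz coefficients. By Itô's formula, $Y(s)=\Theta^\varepsilon(s,X(s))$ and $Z=D\Theta^\varepsilon\sigma$, and both are bounded. Applying Itô's formula to $s\mapsto\Theta^{0,\varepsilon}(r,X(r),Y(r);s,X(s))$ on $[r,T]$ produces a solution of (1.2), which is unique by [18]. Therefore
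$$J(t,x;\Psi^\varepsilon)=\Theta^{0,\varepsilon}\big(t,x,\Theta^\varepsilon(t,x);t,x\big),\qquad J(t,x;\Psi)=V(t,x).$$

Write the two equations of (2.1) as $\Theta_s+H(\Psi)=0$ and $\Theta^0_s+H^0(\Psi)=0$, displaying only the control argument. The differences $\Theta^\varepsilon-\Theta$ and $\Theta^{0,\varepsilon}-\Theta^0$ vanish at $s=t+\varepsilon$. Their left time derivatives there are $H(\Psi)-H(u)$ and $H^0(\Psi)-H^0(u)$. These time derivatives are uniformly Hölder continuous on $[t,t+\varepsilon]$. Thus at $s=t$, uniformly in $\pi$,
$$\Theta^\varepsilon-\Theta=\varepsilon[H(u)-H(\Psi)]+o(\varepsilon),\qquad \Theta^{0,\varepsilon}-\Theta^0=\varepsilon[H^0(u)-H^0(\Psi)]+o(\varepsilon).$$
On the diagonal, $H^0+\Theta^0_yH=\mathcal H$. Expanding in $y$, we get
$$\lim_{\varepsilon\downarrow0}\frac{J(t,x;\Psi^\varepsilon)-J(t,x;\Psi)}\varepsilon=\mathcal H(t,x,u,\zeta^\Psi,P^\Psi)-\mathcal H(t,x,\Psi(t,x),\zeta^\Psi,P^\Psi).$$
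By (A2), this is nonnegative for all $u$ exactly when (2.2) holds at $(t,x)$. Continuity extends (2.2) to $t=T$. ∎

## 6 Some Proofs

### 6.1 Proof of Theorem 2.3

**Lemma 6.1.** *Assume (A1) and (G). There are $\alpha\in(0,\bar\alpha]$ and constants $K_k$, independent of the Hölder continuous strategy $\Psi$, such that*
$$\|\Theta\|_\alpha+\|D\Theta\|_\alpha+\sup_\pi\big(\|\partial_\pi^k\Theta^0\|_\alpha+\|D\partial_\pi^k\Theta^0\|_\alpha\big)\le K_k .\tag{6.1}$$

*Proof.* Apply the interpolation inequality $\|D\varphi\|_0\le K\|\varphi\|_0^{\alpha_0/(1+\alpha_0)}\|\varphi\|_{C^{1+\alpha_0}}^{1/(1+\alpha_0)}$ to $\varphi=w(s)-w(s')$. Together with (G) and (F2), it gives Hölder continuity of $Dw$ in time. After subtracting the terminal value, we obtain, for a small $\alpha$,
$$\|w\|_\alpha+\|Dw\|_\alpha\le K\big(\|L_aw\|_0+\|w(T)\|_{C^2}\big).\tag{6.2}$$
Moreover, $\|Dw\|_0\le\epsilon\|Dw\|_\alpha+K_\epsilon\|w\|_0$. So the left side of (6.2) is bounded once $w$ is bounded and $|L_aw|\le K(1+|Dw|)$. The same is true for vector-valued $w$.

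For $\Theta$ we have
$$(L_a+b\cdot D)|\Theta|^2=|D\Theta\,\sigma|^2-2\Theta\cdot g\ge-K(1+|\Theta|^2).$$
The maximum principle bounds $\Theta$, and (6.2) then bounds $\Theta$ and $D\Theta$ in $C^\alpha$.

Next, $g^0$ is the sum of a term bounded by $K(1+|V|)$ and a bounded drift acting on $D\Theta^0$. The maximum principle and Gronwall's inequality bound $\sup_{\pi,x}|\Theta^0(\pi;s,x)|$, and (6.2) applies again. Finally, treat (5.2) in the same way by induction on $k$. At each stage $R_k$ is already known to be bounded. ∎

We now derive an equation for $V$. The chain rule gives
$$V_s=\overline{\Theta^0_s}+\overline{\Theta^0_y}\,\Theta_s+e^\Psi,\qquad D^2V=P^\Psi+E^\Psi,$$
where $e^\Psi=\overline{\Theta^0_t}$ and
$$E^\Psi_{ij}=\overline{\partial_\pi D_i\Theta^0}\cdot D_j\hat\pi+\overline{\partial_\pi D_j\Theta^0}\cdot D_i\hat\pi+\overline{\partial_\pi^2\Theta^0}\,[D_i\hat\pi,D_j\hat\pi].$$
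Hence, with $V_T(x)=h^0(T,x,x,h(x))$,
$$V_s+\mathcal H(s,x,\Psi,\zeta^\Psi,D^2V-E^\Psi)=e^\Psi,\qquad V(T)=V_T.\tag{6.3}$$
The data $\Xi^\Psi=(\zeta^\Psi,E^\Psi,e^\Psi)$ contain at most one derivative in $x$ of each unknown. Under (G), estimate (6.1) with $k\le3$ therefore gives
$$\|\Xi^\Psi\|_\alpha\le K\quad\text{independently of }\Psi.\tag{6.4}$$

Let $F=\min_u\mathcal H$. The first derivatives of $F$ in $(x,\zeta,P)$ are those of $\mathcal H$ at $u=\psi$. This follows by using the minimizer at one point as a competitor at a nearby point. In particular, $F_P=a(s,x,\psi)$, and these derivatives are bounded and Lipschitz for bounded $(\zeta,P)$. Consider
$$\hat V_s+F(s,x,\zeta^\Psi,D^2\hat V-E^\Psi)=e^\Psi,\quad \hat V(T)=V_T,\qquad \hat\Psi=\psi(s,x,\zeta^\Psi,D^2\hat V-E^\Psi).\tag{6.5}$$

For $\kappa>0$, define
$$[\varphi]_\kappa=\sup_{x_0}\big\|e^{-\kappa(T-s)-\sqrt{1+|x-x_0|^2}}\varphi\big\|_{L^{n+3}(Q)},\qquad |\varphi|_\kappa=\|e^{-\kappa(T-s)}\varphi\|_0 .$$
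Clearly $[\varphi]_\kappa\le K|\varphi|_\kappa$.

Let $A\in C^\beta$, $w\in C^{2+\beta}$ and $w(T)=0$. Apply (F4) to $w$ times the weight; the spatial factor only adds bounded lower-order terms. Then use the embedding $\|v\|_0+\|Dv\|_0\le\epsilon\|v\|_{W^{1,2}_p}+K_\epsilon\|v\|_{L^p}$, valid for $p>n+2$. This yields
$$[D^2w]_\kappa\le K[L_Aw]_\kappa,\qquad |w|_\kappa+|Dw|_\kappa\le\epsilon_\kappa[L_Aw]_\kappa ,\tag{6.6}$$
where $\epsilon_\kappa\to0$ as $\kappa\to\infty$, uniformly for $A$ bounded in $C^\beta$.

**Lemma 6.2.** *Assume (A1)–(A2). For $i=1,2$, let $(\Psi_i,\hat V_i,\hat\Psi_i)$ satisfy (6.5), with $\|\Psi_i\|_\beta+\|\hat V_i\|_{2+\beta}\le R$. For some $\kappa$ depending only on $R$, $\beta$ and the data,*
$$[\hat\Psi_1-\hat\Psi_2]_\kappa\le\tfrac12[\Psi_1-\Psi_2]_\kappa .$$

*Proof.* Let $w$ range over the components of $\Theta_1-\Theta_2$ and of $\partial_\pi^k(\Theta_1^0-\Theta_2^0)(\pi;\cdot)$, for $k\le2$ and $\pi\in\Pi$. Let $\mathcal S$ be the supremum of $|w|_\kappa+|Dw|_\kappa$ over these $w$.

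By (5.1), moving the parameter from $\hat\pi_1$ to $\hat\pi_2$ changes each barred quantity by at most $K|\Theta_1-\Theta_2|$. Hence $|\Xi_1-\Xi_2|_\kappa\le K\mathcal S$. Subtract the two copies of (2.1) and of (5.2), and use (5.1). With $A_1=a(\cdot,\cdot,\Psi_1)$, this gives
$$[L_{A_1}w]_\kappa\le K\big([\Psi_1-\Psi_2]_\kappa+\mathcal S\big).$$
By (6.6), $\mathcal S\le K\epsilon_\kappa[\Psi_1-\Psi_2]_\kappa$ for large $\kappa$.

Next subtract the two Bellman equations. We get $|L_A(\hat V_1-\hat V_2)|\le K|\Xi_1-\Xi_2|$, where $A$ is the average of $F_P$ along the segment joining the two arguments of $F$. This $A$ is uniformly elliptic and bounded in $C^\beta$. By (6.6), $[D^2\hat V_1-D^2\hat V_2]_\kappa\le K\mathcal S$. Since $\psi$ is Lipschitz on the relevant set,
$$[\hat\Psi_1-\hat\Psi_2]_\kappa\le K\mathcal S\le K\epsilon_\kappa[\Psi_1-\Psi_2]_\kappa .$$
It remains to take $\kappa$ large. ∎

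*Proof of Theorem 2.3.* **Step 1: uniqueness.** For a classical solution, (2.2) and (6.3) show that (6.5) holds with $\hat V=V$ and $\hat\Psi=\Psi$. By Lemma 6.2, two classical solutions have the same strategy. By Lemma 5.1, they coincide.

**Step 2: existence.** Assume (G). By (6.4) and (F3), problem (6.5) has a unique solution for every $\Psi\in C^\alpha(Q;U)$, and $\|\hat V\|_{2+\alpha}$ is bounded independently of $\Psi$. By (A2), $\|\hat\Psi\|_\alpha\le R_0$ with $R_0$ independent of $\Psi$.

So $\Psi\mapsto\hat\Psi$ maps the nonempty set $\{\Psi\in C^\alpha(Q;U):\|\Psi\|_\alpha\le R_0\}$ into itself. This set is complete for $[\cdot]_\kappa$, by the Arzelà–Ascoli theorem and the closedness of $U$. Lemma 6.2 gives a fixed point $\Psi=\hat\Psi$. For this $\Psi$, both $\hat V$ and $V$ solve the linear equation (6.3) with the same data $\Xi^\Psi$. Hence $\hat V=V$, and $\Psi=\hat\Psi$ becomes (2.2).

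**Step 3: regularity of the strategy.** By (5.1), $D\Xi^\Psi\in C^\alpha$. Take spatial difference quotients in (6.5). By the regularity of $F$, the difference quotients of $V$ solve linear equations whose coefficients and sources are bounded in $C^\alpha$. Schauder's estimate shows that $D^2V$ is Lipschitz in $x$. Hence so is $\Psi$, and $\Psi$ is regular.

By Theorem 2.2, $\Psi$ is an equilibrium strategy. By the same theorem, any regular equilibrium strategy gives a classical solution, so it equals $\Psi$. ∎

### 6.2 Proof of Theorem 2.4

Let $A$ and $w$ be as in (G), normalized so that $f=L_Aw$ satisfies $|f|\le1$. Then $|w|\le T$. For $s>T$ set $w=f=0$ and $A(s,x)=A(T,x)$.

Fix $(s_0,x_0)\in\mathbb H$ and let $C_r=[s_0,s_0+r^2)\times B_r(x_0)$. Because $a$ is Lipschitz in $(s,x)$, there is $r_0\le1$, independent of $\Psi$ and of $(s_0,x_0)$, such that $|A'-A'(s_0,x_0)|\le2\delta$ on $C_{r_0}$. Put $B=\operatorname{diag}(1,A'(s_0,x_0))$. On $C_{r_0}$,
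$$w_s+A^{11}w_{11}+2\sum_{j\ge2}A^{1j}w_{1j}+\sum_{i,j\ge2}B^{ij}w_{ij}=\tilde f,\qquad|\tilde f|\le1+2\delta|D^2w| .\tag{6.7}$$
Set $v=D_1w$ and
$$\mathcal I_1(r)=\int_{C_r}|Dv|^2,\qquad \mathcal I_2(r)=\int_{C_r}|D^2w|^2 .$$
In this proof, $K_0$ depends only on $n$ and $\lambda$.

**Step 1: decay of $\mathcal I_1$.** Differentiating (6.7) in $x_1$ gives, in the weak sense,
$$v_s+\operatorname{div}(G\,Dv)=D_1\tilde f .$$
Here $G^{11}=A^{11}$, and for $i,j\ge2$ we have $G^{1j}=2A^{1j}$, $G^{j1}=0$ and $G^{ij}=B^{ij}$. The symmetric part of $G$ is within $2\delta$ of $A$. So $G$ is uniformly elliptic when $\delta\le\lambda/4$.

The De Giorgi–Nash–Moser theorem does not require symmetry [11]. Combined with the Caccioppoli and Poincaré inequalities, it gives $\gamma(n,\lambda)\in(0,1)$ such that solutions $v_0$ of the homogeneous equation in $C_r$ satisfy
$$\int_{C_{\theta r}}|Dv_0|^2\le K_0\theta^{n+2\gamma}\int_{C_r}|Dv_0|^2,\qquad0<\theta<1 .$$
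Write $v=v_0+v_1$, where $v_1$ solves the inhomogeneous equation in $C_r$ with zero terminal and lateral data. The energy estimate gives $\int_{C_r}|Dv_1|^2\le K_0\int_{C_r}\tilde f^2$. Therefore, for $r\le r_0$,
$$\mathcal I_1(\theta r)\le K_0\big[\theta^{n+2\gamma}\mathcal I_1(r)+\delta^2\mathcal I_2(r)+r^{n+2}\big].\tag{6.8}$$

**Step 2: decay of $\mathcal I_2$.** By (6.7), $|L_Bw|\le|\tilde f|+K_0|Dv|$. Subtract from $w$ the heat potential for $L_B$ with source $(L_Bw)\mathbf 1_{C_r}$. The Hessian of this potential is bounded in $L^2$ by the source. The second derivatives of the remainder solve $L_B\varphi=0$ in $C_r$, so they satisfy the mean value inequality. This gives
$$\mathcal I_2(\theta r)\le K_0\big[(\theta^{n+2}+\delta^2)\mathcal I_2(r)+\mathcal I_1(r)+r^{n+2}\big].\tag{6.9}$$
For $\mathcal N=\mathcal I_1+\delta\mathcal I_2$, estimates (6.8) and (6.9) yield
$$\mathcal N(\theta r)\le K_0(\theta^{n+2\gamma}+\delta)\,\mathcal N(r)+K_0r^{n+2}.$$
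Choose $\theta$, and then $\delta$, so that $K_0(\theta^{n+2\gamma}+\delta)\le\theta^{n+\gamma}$. Iteration gives
$$\mathcal I_2(r)\le K\big(1+\mathcal I_2(r_0)\big)\,r^{n+\gamma},\qquad r\le r_0.\tag{6.10}$$

**Step 3: conclusion.** The Caccioppoli inequality for $v$ and the local $W^{1,2}_2$ estimate for $L_B$ give
$$\mathcal I_2(r_0/4)\le K_0\delta^2\mathcal I_2(r_0)+K(1+\|Dw\|_0^2).$$
Each cylinder of radius $r_0$ is covered by a number, depending only on $n$, of cylinders of radius $r_0/4$. Take the supremum over $(s_0,x_0)$, which is finite, and decrease $\delta$ if necessary. We obtain $\mathcal I_2(r_0)\le K(1+\|Dw\|_0^2)$.

Since $|w_s|\le1+K_0|D^2w|$, the parabolic Poincaré inequality [8] and (6.10) give
$$\int_{C_r}|Dw-(Dw)_{C_r}|^2\le K_0r^2\int_{C_r}\big(|D^2w|^2+|w_s|^2\big)\le K(1+\|Dw\|_0^2)\,r^{n+2+\gamma},$$
where $(Dw)_{C_r}$ is the average. By Campanato's criterion, $\|Dw\|_{\gamma/2}\le K(1+\|Dw\|_0)$. Interpolation with $|w|\le T$ absorbs the last term. This proves (G) with $\alpha_0=\gamma/2$. ∎

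### 6.3 Proof of Theorem 2.5

**Step 1: building blocks.** We claim that for every $\rho>0$ there are a smooth $A:\mathbb H\to\mathcal A$ and a function $v\in C^\infty(\mathbb H)$, supported in $\{\mathbf r<\rho\}$, such that
$$|L_Av|\le\tfrac12,\qquad |Dv|\le1=|Dv(0,0)| .\tag{6.11}$$
Since (L) fails, there is a pair with $\|Dv\|_0=1$ and $\|L_Av\|_0\le\rho/6$. Translate a maximum point of $|Dv|$ to the origin and restrict to $\mathbb H$. The support then lies in $\{\mathbf r<3\}$. Now pass to $\frac\rho3v(9s/\rho^2,3x/\rho)$ and rescale $A$ accordingly. The sign of $v$ is still at our disposal.

**Step 2: a solution whose gradient tends to infinity at the origin.** Start from $w_0=0$ and a constant $A_0\in\mathcal A$. We construct smooth functions $w_k$, smooth maps $A_k:\mathbb H\to\mathcal A$, and radii $\sqrt T>\rho_0>\rho_1>\cdots\to0$. Writing $p_k=Dw_k(0,0)$, they will satisfy:

- (a) $|L_{A_k}w_k|\le1-2^{-k}$;
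- (b) $(w_{k+1},A_{k+1})=(w_k,A_k)$ on $\{\mathbf r\ge\rho_k\}$;
- (c) $|Dw_{k+1}-p_k|\le2$ on $\{\mathbf r\le\rho_k\}$, and $|p_{k+1}|^2\ge|p_k|^2+1$.

Suppose $w_k$ and $A_k$ are given, and let $\ell=w_k(0,0)+p_kx$. For $\mathbf r\le1$ we have $|w_k-\ell|\le K_k\mathbf r^2$ and $|Dw_k-p_k|\le K_k\mathbf r$.

We first make $w_k$ affine near the origin. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\epsilon\in(0,1)$, put $\chi=\chi_0(\epsilon\log(\rho_k/\mathbf r))$. Then
$$\mathbf r|D\chi|+\mathbf r^2\big(|D^2\chi|+|\chi_s|\big)\le K\epsilon .$$
Let $\tilde w=w_k-\chi(w_k-\ell)$. If $\epsilon$ and $\rho_k$ are small enough, then
$$|L_{A_k}\tilde w|\le|L_{A_k}w_k|+KK_k\epsilon\le1-2^{-k-1},\qquad|D\tilde w-p_k|\le1\ \text{ on }\{\mathbf r\le\rho_k\}.$$
Moreover, $\tilde w=\ell$ on $\{\mathbf r\le2\rho\}$, where $2\rho=\rho_ke^{-1/\epsilon}$.

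Take a block $(v,A)$ as in (6.11) for this $\rho$, with the sign chosen so that $p_k\cdot Dv(0,0)\ge0$. Set $w_{k+1}=\tilde w+v$. Let $A_{k+1}$ be a smooth convex combination of $A$ and $A_k$ that equals $A$ on $\{\mathbf r\le\rho\}$ and $A_k$ on $\{\mathbf r\ge2\rho\}$. Every operator $L_A$ annihilates $\ell$, so (a)–(c) follow.

By (b), the limits $w$, $A$ and $f=L_Aw$ are smooth on $\mathbb H\setminus\{(0,0)\}$. We have $|f|\le1$, and $(w,A,f)=(0,A_0,0)$ for $\mathbf r\ge\rho_0$. By (c), $|Dw|\ge\sqrt k-2$ on $\{\rho_{k+1}\le\mathbf r\le\rho_k\}$. Hence
$$|Dw(s,x)|\to\infty\quad\text{as }(s,x)\to(0,0).\tag{6.12}$$

**Step 3: the control problem.** Take $U=\mathcal A\times[-1,1]$, with elements $u=(u',u'')$. Let $d=n$, $\sigma=(2u')^{1/2}$ and $g=-u''$. Put $u_*=(A,f)$ and $u_0=(A_0,0)$. Choose $\chi_1\in C_c^\infty(\mathbb R^n;[0,1])$ with $\chi_1(0)=1$, and define
$$\phi(s,x,p)=u_0+\chi_1\big(p-Dw(s,x)\big)\big(u_*(s,x)-u_0\big),\qquad\phi(0,0,p)=u_0 .$$
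By (6.12), $\phi=u_0$ near every point $(0,0,p)$. Also $\phi=u_0$ for $\mathbf r\ge\rho_0$. So $\phi$ is smooth, and each of its derivatives is bounded for bounded $p$. Set
$$g^0(s,x,u,z)=\varpi(p)\,|u-\phi(s,x,p)|^2,\qquad p=z\,\sigma(u)^{-1}.$$
Here $\varpi=\sum_j\epsilon_j\varphi_j>0$, where $\{\varphi_j\}$ is a locally finite partition of unity by functions in $C_c^\infty(\mathbb R^n)$. We choose $\epsilon_j>0$ so small that the $j$th term of $g^0$ has $C^j$ norm at most $2^{-j}$, for $u$ in a fixed small neighborhood of $U$. After a cutoff in $u$ within that neighborhood, all the data are of class $C_b^\infty$.

The Hamiltonian is
$$\mathcal H=u':P-qu''+\varpi(p)\,|u-\phi(s,x,p)|^2 .$$
Its unique minimizer is the projection of $\phi-(P,-q)/(2\varpi(p))$ onto $U$. So (A1)–(A2) hold.

On $[S,T]$, take $\Theta=w$, $\Theta^0=0$ and $\Psi=u_*$. Then $P^\Psi=0$, $q=0$ and $\phi(s,x,Dw)=u_*$, which gives (2.2). Also $g^0$ vanishes along this solution and $L_Aw-f=0$, which gives (2.1).

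The uniqueness part of Theorem 2.3, applied on each $[S,T]$, shows that a classical solution on $[0,T]$ would have $\Theta=w$ for $s>0$. This contradicts (6.12). By Lemma 5.1 and Theorem 2.2, there is no regular equilibrium strategy either. ∎

### 6.4 Proof of Theorem 2.6 and Corollary 2.7

Let $n\ge2$ and $\nu=n/2$. For $\mu<1$ write $\mathsf M_\mu=\mathsf M(-\mu,\nu,\cdot)$ and $\mathsf U_\mu=\mathsf U(-\mu,\nu,\cdot)$. Both solve Kummer's equation
$$\xi k''+(\nu-\xi)k'+\mu k=0.\tag{6.13}$$
Put $\xi=|x|^2/(4s)$. If $k$ solves (6.13) and $c>0$ is constant, direct differentiation shows that
$$(\partial_s+c\Delta)\big[s^\mu k(\xi/c)\big]=0,\qquad(\partial_s-c\Delta)\big[s^{-\nu-\mu}e^{-\xi/c}k(\xi/c)\big]=0.\tag{6.14}$$
The integral representation of $\mathsf U$ [13, §13.4], continued analytically in $\mu$, reads $\mathsf U_\mu(\xi)=\xi^\mu N_\mu(1/\xi)$, where
$$N_\mu(\tau)=1-\frac{\mu}{\Gamma(1-\mu)}\int_0^\infty e^{-r}r^{-\mu-1}\big[(1+r\tau)^{\nu+\mu-1}-1\big]\,dr .\tag{6.15}$$
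This function is smooth in $(\mu,\tau)\in(-\infty,1)\times[0,\infty)$.

**Lemma 6.3.** *Let $0<\mu<1$.*

1. *$\mathsf M_\mu$ and $\mathsf U_\mu$ each have exactly one positive zero, denoted $\xi_1(\mu)$ and $\xi_2(\mu)$. They satisfy*
$$\mathsf M_\mu'(\xi_1)<0<\mathsf U_\mu'(\xi_2),\qquad\xi_2<\xi_1,\qquad\xi_1'(\mu)<0<\xi_2'(\mu).$$
2. *The function $-s^\mu\mathsf M_\mu(\xi/c)$ is smooth on $\{s>0\}$, and $s^\mu\mathsf U_\mu(\xi/c)$ is smooth on $\{s\ge0,\ x\ne0\}$. Both have strictly positive Laplacian there.*

*Proof.* We have $\mathsf M_\mu(0)=1$, and all other Taylor coefficients of $\mathsf M_\mu$ are negative. By (6.15), $N_\mu'<0$ on $[0,\infty)$, and $N_\mu$ decreases from $1$ to $-\infty$. This gives the two simple zeros.

It also gives part 2. The first Laplacian is a positive multiple of $-(\xi\mathsf M_\mu''+\nu\mathsf M_\mu')$ evaluated at $\xi/c$. The second function equals $(|x|^2/4c)^\mu N_\mu(4cs/|x|^2)$, whose $s$-derivative is negative, and we use (6.14).

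The Wronskian is $\mathsf M_\mu\mathsf U_\mu'-\mathsf M_\mu'\mathsf U_\mu=-\Gamma(\nu)\xi^{-\nu}e^\xi/\Gamma(-\mu)>0$; see [13, §13.2]. At $\xi_2$ this gives $\mathsf M_\mu(\xi_2)>0$, so $\xi_2<\xi_1$.

With $\dot k=\partial_\mu k$, equation (6.13) implies
$$\big(\xi^\nu e^{-\xi}(k'\dot k-k\dot k')\big)'=\xi^{\nu-1}e^{-\xi}k^2 .$$
Integrate over $(0,\xi_1)$ for $k=\mathsf M_\mu$, and over $(\xi_2,\infty)$ for $k=\mathsf U_\mu$. We find $k'\dot k>0$ at $\xi_1$ and $k'\dot k<0$ at $\xi_2$. A simple zero moves with velocity $-\dot k/k'$, which gives the last two inequalities. ∎

#### The case $\Lambda<\Lambda_n$

By continuity, we can choose $\eta\in(0,1)$ such that $\mu=(1+\eta)/2$ satisfies $\Lambda':=\xi_1(\mu)/\xi_2(\mu)>\Lambda$.

**Lemma 6.4.** *There is a positive function $\Phi$ on $\{s>0\}$, with $\Phi_s$ and $\Delta\Phi$ continuous, such that*
$$\Phi(\rho^2s,\rho x)=\rho^{1-n-\eta}\Phi(s,x),\qquad\Phi_s\ge c\,\Delta\Phi\quad\text{for all }c\in[1,\Lambda'] .$$
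*At $s=1$, the functions $\Phi$, $D\Phi$ and $\Delta\Phi$ have Gaussian decay.*

*Proof.* Let $\omega=s^{-\nu-\mu}\Omega(\xi)$, where
$$\Omega=e^{-\xi}\mathsf M_\mu(\xi)\ \text{ for }\xi\le\xi_1,\qquad\Omega=-Ce^{-\xi/\Lambda'}\mathsf U_\mu(\xi/\Lambda')\ \text{ for }\xi\ge\xi_1 .$$
Both pieces vanish at $\xi_1$, and we choose $C>0$ so that $\Omega\in C^1$. Let $c_*=1$ in the inner region $\xi<\xi_1$, where $\omega>0$. Let $c_*=\Lambda'$ in the outer region, where $\omega<0$. By (6.14) and the matching, $\partial_s(\omega/c_*)=\Delta\omega$ in the sense of distributions.

Define $\Phi(s,x)=\int_s^\infty\omega(r,x)\,dr$. The integral converges because $\nu+\mu>1$, and it has the stated homogeneity. We have $\Delta\Phi=-\omega/c_*$ and $\Phi_s=-\omega$. Hence
$$\Phi_s=c_*\Delta\Phi=\max_{1\le c\le\Lambda'}c\,\Delta\Phi .$$

As $s\downarrow0$, locally uniformly in $x\ne0$, we have $\Delta\Phi\to0$ and $\Phi\to C_0|x|^{1-n-\eta}$ for some constant $C_0$. This power is not harmonic, so $C_0=0$. Thus in the outer region $\Phi=-\int_0^s\omega\,dr$, which is positive and has the stated decay. In the inner region, $\Phi>0$ by its definition. ∎

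Let $c\in C_b^\infty$ with $1\le c\le\Lambda$. Let $w\in C_b^\infty$ solve $w_s+c\Delta w=0$ on $[0,1]\times\mathbb R^n$, with $|w|\le1$. We claim that
$$\|w(0,\cdot)\|_{C^{1+\eta}}\le K(n,\Lambda,\eta).\tag{6.16}$$

Put $v=\Delta w$. Take a cutoff $\chi\in C_c^\infty((0,1)\times B_2(x_0))$ equal to $1$ on $[\frac14,\frac12]\times B_1(x_0)$. Integration by parts gives
$$\int\chi^4cv^2=\int\big(4\chi^3w_s\,D\chi\cdot Dw-2\chi^3\chi_s|Dw|^2\big),\qquad\int\chi^2|Dw|^2=\int\big(\tfrac12w^2\Delta\chi^2-\chi^2wv\big).$$
Since $|w_s|\le\Lambda|v|$, Young's inequality yields
$$\sup_{x_0}\int_{1/4}^{1/2}\!\int_{B_1(x_0)}v^2\,dx\,ds\le K.\tag{6.17}$$

Next, $v_s+\Delta(cv)=0$. Kato's inequality gives $|v|_s+\Delta(c|v|)\ge0$ in the sense of distributions. By Lemma 6.4, the function
$$s\mapsto\int|v(s,x)|\,\Phi(s+\rho^2,x-x_0)\,dx$$
is nondecreasing. For $\rho\le1$, its average over $[\frac14,\frac12]$ is bounded, by (6.17) and the Gaussian decay. Also $\Phi(\rho^2,\cdot)\ge K^{-1}\rho^{1-n-\eta}$ on $B_\rho(0)$. Therefore
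$$\int_{B_\rho(x_0)}|\Delta w(0,x)|\,dx\le K\rho^{\,n-1+\eta},\qquad\rho\le1,\ x_0\in\mathbb R^n .$$

Covering $\mathbb R^n$ by balls of radius $\sqrt\tau$, we obtain
$$\|D^je^{\tau\Delta}\Delta w(0)\|_0\le K\tau^{(\eta-1-j)/2},\qquad j\le2,\ \tau\le1 .$$
Insert this into $w(0)=e^\Delta w(0)-\int_0^1e^{\tau\Delta}\Delta w(0)\,d\tau$. To estimate $Dw(0,x)-Dw(0,x')$, split the integral at $\tau=|x-x'|^2$, using $j=1$ below that value and $j=2$ above it. This proves (6.16).

By scaling, the evolution operators of $\partial_s+c\Delta$ satisfy
$$\|S_{s,r}\varphi\|_{C^{1+\eta}}\le K(r-s)^{-(1+\eta)/2}\|\varphi\|_0 .$$
The singularity is integrable. Duhamel's formula therefore gives the estimate in (G) when $c$ and $f=L_{cI}w$ are smooth. For Hölder continuous $c$ and $f$, mollify both; the solutions converge uniformly by the maximum principle. Hence (G) holds, and Theorem 2.3 gives part 1 of Theorem 2.6.

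#### The case $\Lambda\ge\Lambda_n$

By Theorem 2.5, it suffices to disprove (L) for $\mathcal A=\{cI:1\le c\le\Lambda\}$ with $\Lambda=\Lambda_n$. We shall construct a solution that is homogeneous of degree $1+\eta$ and contains an almost linear part of arbitrarily large slope $B$. Raising the degree leaves room of order $\eta$ in the coefficient, while the nonradial part uses only $O(\eta^2)$ of it.

**Step 1: two exact solutions.** Fix $B>1$. In Steps 1–3, constants may depend on $B$. For small $\eta\ge0$, let $\mu=(1+\eta)/2$ and
$$c_\eta=\Lambda\,\frac{\xi_2(\mu)}{\xi_1(\mu)},\qquad\xi^*_\eta=\Lambda\xi_2(\mu)=c_\eta\xi_1(\mu).$$
By Lemma 6.3 and the definition of $\Lambda_n$,
$$c_\eta=1+c'\eta+O(\eta^2)\quad\text{with }c'>0.\tag{6.18}$$

Let $\tilde{\mathsf M}$ and $\tilde{\mathsf U}$ denote $\mathsf M(-\frac\eta2,\nu+1,\cdot)$ and $\mathsf U(-\frac\eta2,\nu+1,\cdot)$. Both equal $1$ when $\eta=0$. Define
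$$
\begin{aligned}
w^-&=-s^\mu\mathsf M_\mu(\xi/c_\eta)+Bx_1s^{\eta/2}\,\tilde{\mathsf M}(\xi/c_\eta)/\tilde{\mathsf M}(\xi_1),\\
w^+&=k_\eta s^\mu\mathsf U_\mu(\xi/\Lambda)+Bx_1s^{\eta/2}\,\tilde{\mathsf U}(\xi/\Lambda)/\tilde{\mathsf U}(\xi_2).
\end{aligned}
$$
Here $k_\eta>0$ is chosen so that the two radial terms have the same $\xi$-derivative at $\xi^*_\eta$.

A function $x_1\varphi(s,|x|)$ solves a heat equation in $\mathbb R^n$ whenever the radial function $\varphi$ solves it in $\mathbb R^{n+2}$. So (6.14) gives
$$w^-_s+c_\eta\Delta w^-=0,\qquad w^+_s+\Lambda\Delta w^+=0 .$$
Both functions are parabolically homogeneous of degree $1+\eta$.

**Step 2: gluing.** Write $w^+-w^-=s^\mu G_\eta(\xi,\hat x)$, where $\hat x=x/|x|$. The function $G$ is smooth in $(\eta,\xi,\hat x)$ for $\xi$ near $\xi_0^*$. By construction,
$$G_\eta(\xi_\eta^*,\hat x)=0,\qquad\partial_\xi G_\eta(\xi_\eta^*,\hat x)=O(\eta).$$
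Evaluating (6.13) at the two zeros gives
$$\partial_\xi^2G_0(\xi_0^*,\hat x)=(\Lambda^{-1}-1)\,\big|\mathsf M_{1/2}'(\xi_0^*)\big|\ne0 .$$
By the implicit function theorem, $G_\eta(\cdot,\hat x)$ has a critical point $\hat\xi_\eta(\hat x)=\xi_\eta^*+O(\eta)$, smooth in $(\eta,\hat x)$. The critical value $m_\eta(\hat x)$ is smooth in $(\eta,\hat x)$ and is $O(\eta^2)$. By Taylor's formula, it is then $O(\eta^2)$ in $C^2(S^{n-1})$.

Fix $\chi\in C_c^\infty(0,\infty)$ equal to $1$ near $\xi_0^*$. Define
$$w=w^-+s^\mu\chi(\xi)\,m_\eta(\hat x)\ \text{ if }\xi<\hat\xi_\eta(\hat x),\qquad w=w^+\ \text{ otherwise.}$$
On the interface, the two pieces agree, and so do their $\xi$-derivatives. Hence $w$ is $C^1$ and piecewise smooth on $\mathbb H\setminus\{(0,0)\}$. It is homogeneous of degree $1+\eta$.

**Step 3: the equation.** By homogeneity, it suffices to work on the compact set $\{\mathbf r=1\}\subset\mathbb H$. As $\eta\to0$, each piece converges with two derivatives, on a neighborhood of its closed region, to its value at $\eta=0$. Near $s=0$ this follows from (6.15). At $\eta=0$ the nonradial term is $Bx_1$, which has zero Laplacian.

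By Lemma 6.3(2), $\Delta w$ therefore has a positive lower bound on both pieces, uniformly for small $\eta$. Consequently $-w_s/\Delta w=\Lambda$ in the outer region, and $-w_s/\Delta w=c_\eta+O(\eta^2)$ in the inner region. By (6.18) and $\Lambda>1$, for all sufficiently small $\eta>0$,
$$0<\Delta w\le-w_s\le\Lambda\,\Delta w\qquad\text{a.e. in }\mathbb H.\tag{6.19}$$

**Step 4: failure of (L).** The function $\tilde w=w-Bx_1$ also satisfies (6.19). As $\eta\to0$, it converges in $C^1$ on $\{\frac14\le\mathbf r\le2\}$ to a radial function that does not depend on $B$. So we can fix $\eta>0$ such that (6.19) holds and
$$|\tilde w|+|D\tilde w|\le K_1\quad\text{on }\{\tfrac14\le\mathbf r\le2\},$$
with $K_1$ independent of $B$. On the other hand, $Dw$ is homogeneous of degree $\eta>0$. Hence $D\tilde w$ is continuous on $\mathbb H$, and $|D\tilde w(0,0)|=B$.

Mollify $\tilde w$ by averaging $\tilde w(s+s',x+x')$ over small shifts with $s'>0$. The result $\tilde w^\epsilon$ is smooth on $\mathbb H$, and it satisfies the linear inequalities (6.19) everywhere. Thus $c=-\tilde w^\epsilon_s/\Delta\tilde w^\epsilon$ is smooth, with values in $[1,\Lambda]$.

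Let $v=\chi_2\tilde w^\epsilon$, where $\chi_2$ is a fixed cutoff, equal to $1$ on $\{\mathbf r\le\frac12\}$ and supported in $\{\mathbf r<1\}$. For small $\epsilon$,
$$\|L_{cI}v\|_0\le K(n)K_1,\qquad|Dv(0,0)|\ge B-1 .$$
Since $B$ is arbitrary, (L) fails. This completes the proof of Theorem 2.6. ∎

*Proof of Corollary 2.7.* Take the pairs $(v,c)$ just constructed in dimension two. By the maximum principle, the functions $v$ are bounded independently of $B$. Multiply $v$ by a fixed cutoff in $(x_3,\dots,x_n)$, and rescale by a fixed factor so that the support lies in $\{\mathbf r<1\}$. This shows that (L) fails for
$$\mathcal A=\{\operatorname{diag}(c,c,1,\dots,1):1\le c\le\Lambda_2\}.$$
In the problem that Section 6.3 constructs for this set, only the first two rows of $\sigma$ depend on $u$. ∎
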